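# Optimal Sample Complexity for Convex Nested Stochastic Optimization with Risk and Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested composition of convex and monotone expectation functions can be minimized with $\mathcal O(1/\epsilon^2)$ samples in any dimension. Risk-averse planning leads to more general nested problems, in which a layer is an arbitrary convex functional of the distribution of its outcome and a new decision is taken between layers. We show that the sample complexity of such a problem is controlled by the plug-in bias of each layer functional *and of its convex conjugate*. These biases add over the layers, and the dimension of the decisions plays no role. For $k$ independent Lipschitz layers with outcomes in $\mathbb R^m$, the minimax sample complexity is $(k/\epsilon)^{\max\{2,m/2\}}$ up to logarithmic factors. In particular, $\tilde{\mathcal O}(k^2/\epsilon^2)$ scenarios suffice for the first-stage decision of a stagewise independent convex multistage program with nested risk measures. For outcomes of unrestricted dimension, the same bound holds whenever the layers and their conjugates can be estimated at the Monte Carlo rate. If only the layers can, the optimal exponent of $1/\epsilon$ is four.

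## 1 Introduction

### 1.1 Motivation

Stochastic gradient methods for nested expectations were developed by Wang, Fang and Liu [27] for two layers and by Yang, Wang and Fang [28] for many layers. Zhang and Lan [29] then showed that nesting does not change the exponent of the complexity when every layer is convex and monotone. Their methods use $\mathcal O(1/\epsilon^2)$ samples in any dimension. Their leading application is a two-stage program under the mean-upper-semideviation risk.

Many risk-averse models lie outside that theory, for two reasons. A risk measure depends on a whole distribution, possibly that of a vector [8], and need not be a finite composition of expectations. Also, a planner takes new decisions between the layers. Both features appear in the dynamic programming equations [24]

$$f_i(x)=\mathrm{CVaR}_\alpha\Big(\min_{y}\{g_i(x,y,\xi_i)+f_{i+1}(y)\}\Big),\qquad i=1,\dots,k, \tag{1.1}$$

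where $\mathrm{CVaR}_\alpha$ is the average of the worst $\alpha$-fraction of outcomes.

The usual tools do not give a satisfactory sample bound for (1.1). Minimizers of a sample average approximation (SAA) can overfit unless the sample size grows with the dimension, even for one expectation [10, 22]. The classical multistage SAA bounds [23, 24] depend on the dimension accordingly. Dynamic stochastic approximation [15] avoids the dimension in risk-neutral problems, but uses $\mathcal O(1/\epsilon^{2k})$ samples. Writing each CVaR as a minimum of expectations makes (1.1) risk neutral, at the price of Lipschitz constants of order $\alpha^{-k}$. This leads to the following question.

> **Which property of the individual layers decides how many samples a convex nested problem needs?**

For one layer with a scalar outcome, plug-in estimation was studied by Bartl and Tangpi [2]. Dimension-free methods for CVaR and $\chi^2$ objectives were given by Levy, Carmon, Duchi and Sidford [18].

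For many layers, recent work treats static risk measures in stochastic control [5], nested conditional expectations [21], and the iteration complexity of dual dynamic programming [1, 16]. We know of no earlier sample bound for (1.1) that is both dimension free and polynomial in $k$ and $1/\epsilon$. Nor do we know of an optimal bound for general functionals of a vector outcome, even when $k=1$.

### 1.2 Our Contributions

We study the problem

$$\min_{x\in X_1}\{f(x):=u(x)+f_1(x)\},\qquad f_i:=\mathcal T_if_{i+1},\quad f_{k+1}:=0, \tag{1.2}$$

$$\mathcal T_ih(x):=\inf_{\pi}\ \rho_i\Big(g_i(x,\pi(\xi_i),\xi_i)+h(\pi(\xi_i))\,e_1\Big).$$

The recourse rule $\pi$ ranges over Borel maps into $X_{i+1}$. The outcome $g_i$ lies in $\mathbb R^{m_i}$, and $e_1$ is the first unit vector. The functional $\rho_i$ assigns a number to a random outcome. The random elements $\xi_1,\dots,\xi_k$ are independent, and their laws are the only unknowns. A *scenario* is an independent copy of $(\xi_1,\dots,\xi_k)$.

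The next assumption adapts the compositional convexity of [29].

**Assumption 1.** The following hold for every layer $i$.

- $\rho_i$ is convex and *law invariant*, meaning that $\rho_i(Z)$ depends only on the law of $Z$. For some $\kappa\ge1$, it satisfies $|\rho_i(Z)-\rho_i(Z')|\le\kappa\,\mathbb E\|Z-Z'\|$.
- Each coordinate of $g_i$ is jointly convex in $(x,y)$, and $\rho_i$ is non-decreasing in every coordinate in which $g_i$ is not affine.
- If $i<k$, then $\rho_i$ is non-decreasing in the first coordinate and *cash additive*: $\rho_i(Z+te_1)=\rho_i(Z)+t$ for $t\in\mathbb R$.

We count the scenarios needed to find $x$ with $\mathbb E[f(x)]-\min f\le\epsilon$. Table 1 lists the results. None of the new bounds depends on the dimension of the decisions.

**Table 1.** Sample complexity of (1.2).

| Layer functionals | Earlier bounds | Upper bound | Lower bound |
|---|---|---|---|
| Scalar risk measures | dimension dependent or exponential in $k$ | $\tilde{\mathcal O}((k/\epsilon)^2)$ | $\tilde\Omega((k/\epsilon)^2)$ |
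| Arbitrary, fixed $m$ | none known to us | $\tilde{\mathcal O}((k/\epsilon)^{\max\{2,m/2\}})$ | $\tilde\Omega((k/\epsilon)^{\max\{2,m/2\}})$ |
| Any $m$; layer and conjugate have bias $\mathcal O(n^{-1/2})$ | $\mathcal O(1/\epsilon^2)$ for nested expectations, fixed $k$ [29] | $\tilde{\mathcal O}((k/\epsilon)^2)$ | $\tilde\Omega((k/\epsilon)^2)$ |
| Any $m$; layer has bias $\mathcal O(n^{-1/2})$ | $\mathcal O(1/\epsilon^4)$ for $k=1$ without recourse, as in [18] | $\tilde{\mathcal O}((k/\epsilon)^4)$ | $\Omega(1/\epsilon^4)$ |

The development has four parts.

First, we show that uniform convergence of the SAA is unnecessary. It suffices that the SAA is not too high at any fixed point and not too far below any fixed concave minorant of $f$. Logarithmically many regularized SAA problems then yield a near-optimal solution.

Second, for one layer we reduce these two requirements to the plug-in biases of $\rho$ and of its conjugate. The conjugate cannot be left out. We exhibit layers that can be evaluated at the rate $N^{-1/2}$ but cannot be minimized faster than $N^{-1/4}$.

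Third, we prove that the two requirements pass from layer to layer with an additive loss. The worst-case density of a nested risk measure can be as large as $\kappa^k$, but only its logarithm enters our bound. A lower bound for arbitrary methods matches the result in both $k$ and $\epsilon$.

Fourth, we apply the results to risk-averse multistage programs and multivariate risk measures.

Several ingredients come from earlier work. The phased scheme is the iterative localization of Feldman, Koren and Talwar [11], and is close to proxBoost [7]. For a single expectation, testing the population optimality condition on the sample appears in [4, 13]. The rate $n^{-2/m}$ was derived from the entropy of convex functions for Wasserstein estimation in [6]. Our multi-layer lower bound uses secret sharing by linear codes [19] and moment matching [17].

Section 2 treats one layer and Section 3 treats many. Section 4 gives the applications, and Section 5 concludes.

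### 1.3 Notations & Assumptions

- Norms are Euclidean. Each $X_i$ is a nonempty compact convex set of diameter at most one in a finite-dimensional space. We write $f^*=\min f$.
- The function $u$ is convex and 1-Lipschitz. Each $g_i$ is Borel in $\xi$, continuous in $(x,y)$ and 1-Lipschitz in $x$, and $\|g_i\|\le1$. Other constants reduce to these by scaling.
- Each $\rho_i$ is defined on $L^1(\Omega;\mathbb R^{m_i})$, where $\Omega=[0,1]$ carries Lebesgue measure. For vectors $z_1,\dots,z_n$, we write $\rho[z_j]$ or $\rho[z_j]_{j\le n}$ for the value of $\rho$ at the step function that equals $z_j$ on the $j$th of $n$ equal subintervals. The symbols $\xi^j$, $Z^j$ and $Y^j$ denote independent copies.
- We fix $R\ge2$ with $\max f_i-\min f_i\le R-1$ for all $i\ge2$. By Lemma 1 below, $R=1+\kappa$ is always valid.
- The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide logarithmic factors, and $[\cdot]^+$ is the componentwise positive part.

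We use three standard facts.

**(F1)** [9] Let $A$ be compact and convex, and let $B$ be convex. If $L:A\times B\to\mathbb R$ is concave and upper semicontinuous on $A$ and convex on $B$, then $\max_A\inf_BL=\inf_B\max_AL$.

**(F2)** [24] A function that is Borel in $\xi$ and continuous on a compact set has a Borel minimizer. If $\phi(\cdot,\xi)$ is convex and uniformly Lipschitz on $\mathbb R^d$ and is integrable in $\xi$, then every subgradient of $\mathbb E\phi(\cdot,\xi)$ is the mean of a Borel selection of subgradients.

**(F3)** [20] Let $H$ be a function of $n$ independent variables that changes by at most $c$ when one variable is changed. Then $\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{\lambda^2nc^2/8}$ and $\operatorname{Var}H\le nc^2/4$.

## 2 Single-Layer Problem

In this section we drop the layer index and minimize

$$f(x)=u(x)+\mathcal Th(x),\qquad x\in X. \tag{2.1}$$

The terminal cost $h$ is a known continuous convex function on the recourse set $X'$, with $\min h=0$ and $\max h\le R-1$. We assume the first two items of Assumption 1. Unless $h=0$, we also assume that $\rho$ is non-decreasing in the first coordinate.

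### 2.1 The Phased SAA Method

Given samples $\xi^1,\dots,\xi^n$, the empirical layer is

$$\hat{\mathcal T}h(x):=\min_{y_1,\dots,y_n\in X'}\rho\big[g(x,y_j,\xi^j)+h(y_j)e_1\big].$$

As in [29], the analysis starts from the bi-conjugate of the layer. Since $\rho$ is convex and Lipschitz on $L^1$,

$$\rho(Z)=\max_{Y\in\Pi}\{\mathbb E\langle Y,Z\rangle-\rho^*(Y)\},\qquad \Pi:=\operatorname{dom}\rho^*\subset L^\infty. \tag{2.2}$$

Every $Y\in\Pi$ satisfies $\|Y\|\le\kappa$ almost surely, and is non-negative in the coordinates in which $\rho$ is non-decreasing. If $\rho$ is cash additive, then $\mathbb EY_1=1$.

**Lemma 1.**

a) The functions $\mathcal Th$ and $\hat{\mathcal T}h$ are convex and $\kappa$-Lipschitz. This part does not need the bounds on $h$.

b) Let $\ell\le\mathcal Th$ be continuous and concave. There are Borel maps $Y(\xi)$ and $a(x,\xi)$ such that $Y(\xi)\in\Pi$, the function $a(\cdot,\xi)$ is affine and $\kappa$-Lipschitz with $|a|\le2\kappa$ on $X$, and

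$$a(x,\xi)\le\langle Y(\xi),\,g(x,y,\xi)+h(y)e_1\rangle\qquad\text{for all }x,y,\xi, \tag{2.3}$$

$$\ell(x)\le\mathbb E\,a(x,\xi)-\rho^*(Y(\xi))\qquad\text{for all }x. \tag{2.4}$$

*Proof.* For $Y\in\Pi$, the sign conditions make

$$\mathcal L(x,\pi;Y):=\mathbb E\langle Y,\,g(x,\pi(\xi),\xi)+h(\pi(\xi))e_1\rangle-\rho^*(Y)$$

jointly convex in $(x,\pi)$. It is also $\kappa$-Lipschitz in $x$. Maximizing over $Y$ and minimizing over $\pi$ gives part a) for $\mathcal Th$. The same argument applies to $\hat{\mathcal T}h$.

For part b), note that all outcomes have norm at most $R$. For such outcomes the maximum in (2.2) is attained in $\{Y:\rho^*(Y)\le2\kappa R-\rho(0)\}$. This set is convex and weak* compact. Applying (F1) to $\mathcal L-\ell$ gives $Y\in\Pi$ with $\mathcal L(x,\pi;Y)\ge\ell(x)$ for all $x$ and $\pi$.

We may replace $Y$ by $\mathbb E[Y|\xi]$. Indeed, Lemma 3 in the Appendix and Jensen's inequality give $\rho(\mathbb E[Z|\xi])\le\rho(Z)$ for bounded $Z$. Hence

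$$\mathbb E\langle\mathbb E[Y|\xi],Z\rangle-\rho(Z)\le\mathbb E\langle Y,\mathbb E[Z|\xi]\rangle-\rho(\mathbb E[Z|\xi])\le\rho^*(Y).$$

Bounded $Z$ are dense in $L^1$, so the replacement does not increase $\rho^*$. We choose a version $Y(\xi)$ that satisfies the norm and sign conditions everywhere.

Define

$$\phi(x,\xi):=\min_{y\in X'}\langle Y(\xi),\,g(x,y,\xi)+h(y)e_1\rangle .$$

This function is convex and $\kappa$-Lipschitz in $x$, and $|\phi|\le\kappa$ because $\min h=0$. Taking $\pi$ to be a Borel minimizer gives $\mathbb E\phi(x,\xi)-\rho^*(Y(\xi))\ge\ell(x)$.

Extend $\phi$ to the whole space by $\min_{x'\in X}\{\phi(x',\xi)+\kappa\|x-x'\|\}$. Let $\bar x$ minimize $\mathbb E\phi-\ell$ over $X$. The optimality condition and (F2) give a Borel selection $p(\xi)\in\partial\phi(\bar x,\xi)$ with

$$\ell(x)\le\ell(\bar x)+\langle\mathbb Ep(\xi),x-\bar x\rangle\qquad\text{on }X.$$

Then $a(x,\xi):=\phi(\bar x,\xi)+\langle p(\xi),x-\bar x\rangle$ has all the stated properties. ∎

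The pair $(Y,a)$ certifies $\ell\le\mathcal Th$ at all points at once, and it does not depend on the sample. This suggests the following replacement for uniform convergence.

**Definition 1.** Let $\lambda,\delta>0$. A random continuous convex function $\hat f$ on $X$ is *$(\lambda,\delta)$-accurate* for $f$ if

$$\mathbb E\,e^{\lambda(\hat f(x)-f(x))}\le e^{\lambda\delta}\qquad\text{for every fixed }x\in X, \tag{U}$$

$$\mathbb E\,e^{\lambda\max_X(\ell-\hat f)}\le e^{\lambda\delta}\qquad\text{for every fixed continuous concave }\ell\le f. \tag{L}$$

An accurate estimate can still lie far below $f$ at its own minimizer. However, it locates the minimizer of a regularized problem. Algorithm 1 uses this repeatedly, doubling the regularization each time.

> **Algorithm 1** (Phased SAA)
>
> **Input:** $x^0\in X$, a level $\delta>0$, and a Lipschitz constant $G$ of $f$.
>
> 1. Set $T=\lceil2\log_2(1+G/\delta)\rceil$.
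> 2. For $t=1,\dots,T$:
>    - Build an estimate $\hat f^t$ of $f$ from fresh samples.
>    - With $\eta_t=2^t\delta$, let $x^t$ minimize $\hat f^t(x)+\frac{\eta_t}2\|x-x^{t-1}\|^2$ over $X$, up to an error of $\delta$ in value.
> 3. Return $x^T$.

For (2.1) we take $G=1+\kappa$ and $\hat f^t=u+\hat{\mathcal T}h$, with $n$ samples in each phase.

### 2.2 Convergence Results

The first guarantee holds for any convex objective. The two theorems below are proved in Subsection 2.4.

**Theorem 1.** Let $f$ be convex and $G$-Lipschitz on $X$. If $\hat f^1,\dots,\hat f^T$ are independent and $(\lambda,\delta)$-accurate for $f$, then Algorithm 1 satisfies

$$\mathbb E\exp\Big(\frac\lambda4\big[f(x^T)-f^*\big]\Big)\le\exp(2\lambda T\delta). \tag{2.5}$$

In particular, $\mathbb E[f(x^T)]-f^*\le8T\delta$, and the gap exceeds $8T\delta+4s/\lambda$ with probability at most $e^{-s}$.

To apply it we need one parameter of the layer. The conjugate $\rho^*$ may be infinite at empirical laws, so we use the *truncated conjugate*

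$$\rho^\circ(Y):=\sup\{\mathbb E\langle Y,Z\rangle-\rho(Z):\ \|Z\|\le R\text{ a.s.}\}.$$

It is convex and $R$-Lipschitz on $L^1$, and $\rho^\circ\le\rho^*$. It is law invariant by (6.1) in the Appendix. The *primal-dual bias* of the layer is

$$b_n(\rho):=\max\Big\{\sup_{\|Z\|\le R}\big(\mathbb E\rho[Z^j]_{j\le n}-\rho(Z)\big),\ \ \sup_{Y\in\Pi}\big(\mathbb E\rho^\circ[Y^j]_{j\le n}-\rho^*(Y)\big)\Big\}.$$

**Theorem 2.** For problem (2.1), let $\delta\ge b_n(\rho)+3\kappa R/\sqrt n$. Then Algorithm 1 uses $nT$ samples and satisfies $\mathbb E[f(x^T)]-f^*\le8T\delta$.

The next proposition, proved in the Appendix, bounds the bias. It refers to the ordinary *evaluation bias*

$$\beta_n(\rho):=\sup_{\|Z\|\le R}\big|\mathbb E\rho[Z^j]_{j\le n}-\rho(Z)\big|.$$

**Proposition 1.**

a) If $\rho(Z)$ depends only on $\mathbb EZ$, then $b_n(\rho)\le\kappa R/\sqrt n$.

b) For outcomes in $\mathbb R^m$, we have $b_n(\rho)\le C_m\kappa R\,r_m(n)$. Here $C_m$ depends only on $m$, $C_1=1$, and

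$$r_m(n)=\begin{cases}n^{-1/2}&m\le3,\\ n^{-1/2}\ln(2n)&m=4,\\ n^{-2/m}&m\ge5.\end{cases}$$

c) For $1\le q\le n$, we have $b_n(\rho)\le\max\{\beta_n(\rho),\ 2\beta_q(\rho)+2\kappa R\sqrt{q/n}\}$.

We add two remarks. First, the dual variables in part a) are constant vectors, so the conjugate has no positive bias. This explains why the second term of $b_n$ is not seen in nested expectations. Second, if $\beta_n=\mathcal O(n^{-1/2})$, then part c) with $q=\lceil\sqrt n\rceil$ gives only $b_n=\mathcal O(n^{-1/4})$. The next subsection shows that this loss is real.

### 2.3 Lower Complexity Bound

In our lower bounds, a *method* is any randomized map from the samples to the feasible set. It knows everything except the laws. Both lower bounds are proved in the Appendix.

**Theorem 3.** For every $N\ge1$ there is a single layer with $\kappa=1$, $u=h=0$, no recourse and $g$ affine in $x$, such that the following hold.

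a) For all $n$, all $R$ and all $Z$ with $\|Z\|\le R$, we have $\mathbb E\big|\rho[Z^j]_{j\le n}-\rho(Z)\big|\le2R/\sqrt n$.

b) For every method using $N$ samples, some law of $\xi$ gives $\mathbb E[f(\hat x)]-f^*\ge N^{-1/4}/33$.

Thus compositional convexity and evaluation at the Monte Carlo rate do not imply optimization at that rate. Since $g$ is affine, a stochastic first-order oracle call carries the same information as a sample. The bound is therefore also an $\Omega(1/\epsilon^4)$ bound on oracle complexity.

### 2.4 Convergence Proofs

**Proof of Theorem 1.** Let $\Phi_t(x):=f(x)+\frac{\eta_t}2\|x-x^{t-1}\|^2$, and let $w^t$ be its minimizer over $X$. By strong convexity, the affine function

$$\ell_t(x):=\Phi_t(w^t)+\tfrac{\eta_t}2\|x-w^t\|^2-\tfrac{\eta_t}2\|x-x^{t-1}\|^2$$

is a minorant of $f$. Put $U_t:=\hat f^t(w^t)-f(w^t)$ and $L_t:=\max_X(\ell_t-\hat f^t)$. The choice of $x^t$ gives

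$$\Phi_t(w^t)+\tfrac{\eta_t}2\|x^t-w^t\|^2\le L_t+\hat f^t(x^t)+\tfrac{\eta_t}2\|x^t-x^{t-1}\|^2\le L_t+\delta+U_t+\Phi_t(w^t).$$

Hence $\eta_t\|x^t-w^t\|^2\le2\Delta_t$, where $\Delta_t:=\delta+U_t+L_t$.

Since $X$ has diameter at most one, $f(w^1)\le f^*+\eta_1/2=f^*+\delta$. For $t<T$,

$$f(w^{t+1})\le\Phi_{t+1}(w^t)=f(w^t)+\eta_t\|w^t-x^t\|^2\le f(w^t)+2\Delta_t.$$

Young's inequality and the choice of $T$ give

$$f(x^T)-f(w^T)\le G\|x^T-w^T\|\le2\Delta_T+\frac{G^2}{4\eta_T}\le2\Delta_T+\delta.$$

Adding these bounds yields $f(x^T)-f^*\le2\delta+2\sum_{t=1}^T\Delta_t$.

Both $w^t$ and $\ell_t$ are determined before phase $t$. By (U), (L) and the Cauchy–Schwarz inequality, the conditional mean of $e^{\lambda\Delta_t/2}$ given the earlier phases is at most $e^{3\lambda\delta/2}$. The left side of (2.5) is therefore at most $e^{\lambda\delta(1+3T)/2}\le e^{2\lambda T\delta}$. The two consequences follow from the inequalities of Jensen and Markov. ∎

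The next proposition serves for both one layer and many. For $\lambda>0$, set

$$\varepsilon(\rho,\lambda):=b_n(\rho)+\frac{\kappa}{\sqrt n}+\frac{2\lambda\kappa^2R^2}{n}.$$

**Proposition 2.**

a) If $\|Z\|\le R$, then $\mathbb E\,e^{\lambda(\rho[Z^j]-\rho(Z))}\le e^{\lambda\varepsilon(\rho,\lambda)}$.

b) Let $\ell$, $Y$ and $a$ be as in Lemma 1 b). There is a function $\Gamma$ of $\xi^1,\dots,\xi^n$ with $\mathbb Ee^{\lambda\Gamma}\le e^{\lambda\varepsilon(\rho,\lambda)}$ such that, for all $x\in X$ and all $z_1,\dots,z_n$,

$$\|z_j\|\le R\ \text{ and }\ \langle Y(\xi^j),z_j\rangle\ge a(x,\xi^j)\ \text{ for all }j\quad\Longrightarrow\quad\rho[z_j]\ge\ell(x)-\Gamma. \tag{2.6}$$

*Proof.* Changing one sample changes $\rho[Z^j]$ by at most $2\kappa R/n$. Part a) follows from (F3) and the definition of $b_n$.

For part b), define

$$\Gamma:=\max_{x\in X}\Big\{\mathbb Ea(x,\xi)-\frac1n\sum_ja(x,\xi^j)\Big\}+\rho^\circ[Y(\xi^j)]-\rho^*(Y(\xi)).$$

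Under the premise of (2.6), the definition of $\rho^\circ$ and (2.4) give

$$\rho[z_j]\ge\frac1n\sum_ja(x,\xi^j)-\rho^\circ[Y(\xi^j)]\ge\ell(x)-\Gamma.$$

The expression in braces is affine in $x$ and has mean zero at each fixed point. Its slope has expected norm at most $\kappa/\sqrt n$. Hence $\mathbb E\Gamma\le\kappa/\sqrt n+b_n(\rho)$. Changing one sample changes $\Gamma$ by at most $(4\kappa+2\kappa R)/n\le4\kappa R/n$, so (F3) completes the proof. ∎

**Proof of Theorem 2.** We show that $\hat{\mathcal T}h$ is $(\lambda,\varepsilon(\rho,\lambda))$-accurate for $\mathcal Th$, for every $\lambda>0$.

Fix $x$ and $\pi$, and let $Z$ be the resulting outcome. The choice $y_j=\pi(\xi^j)$ gives $\hat{\mathcal T}h(x)\le\rho[Z^j]$. Proposition 2 a), followed by the infimum over $\pi$, proves (U).

For any $x$ and $y_j$, the vectors $z_j=g(x,y_j,\xi^j)+h(y_j)e_1$ satisfy the premise of (2.6), by (2.3). Thus $\ell-\hat{\mathcal T}h\le\Gamma$, which proves (L).

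Adding $u$ preserves accuracy, because $\ell-u$ is concave whenever $\ell$ is. It remains to take $\lambda=\sqrt n/(\kappa R)$ and apply Theorem 1. ∎

## 3 Multi-layer Problem

### 3.1 The Method and Convergence Guarantee

We return to (1.2). From $n$ scenarios, form the empirical layers $\hat{\mathcal T}_i$ and set

$$\hat f_{k+1}:=0,\qquad\hat f_i:=\hat{\mathcal T}_i\hat f_{i+1},\qquad\hat f:=u+\hat f_1. \tag{3.1}$$

The same $n$ samples of $\xi_i$ are used at every state of layer $i$. We run Algorithm 1 with this estimate and $G=1+\kappa$.

**Theorem 4.** Suppose Assumption 1 holds. Let $\lambda=\sqrt{n\ln(2\kappa)}/(\kappa R)$ and

$$\delta\ \ge\ \sum_{i=1}^kb_n(\rho_i)+4k\kappa R\sqrt{\frac{\ln(2\kappa)}{n}}. \tag{3.2}$$

Then $\hat f$ is $(\lambda,\delta)$-accurate for $f$. Consequently, Algorithm 1 uses $nT$ scenarios, satisfies (2.5), and has $\mathbb E[f(x^T)]-f^*\le8T\delta$.

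We add three remarks. First, the upper bounds in Table 1 follow from Proposition 1 by taking $\delta$ of order $\epsilon/\ln(2\kappa/\epsilon)$. In particular, if all $m_i\le m$, the number of scenarios is

$$\tilde{\mathcal O}\big((k/\epsilon)^{\max\{2,\,m/2\}}\big),$$

with a constant that depends only on $m$ and $\kappa$.

Second, no smoothness, strong convexity or regularity of the distributions is needed.

Third, the theorem counts samples. Each phase is a deterministic convex program whose extensive form has $n^k$ leaves, and we do not claim a running time polynomial in $k$.

### 3.2 Lower Complexity Bound

The dependence on both $k$ and $\epsilon$ is optimal up to logarithms, already for one-dimensional decisions.

**Theorem 5.** For every $m\ge1$ there is $c_m>0$ with the following property. For all $k,N\ge1$ there is a problem (1.2) satisfying Assumption 1, with $X_i=[0,1]$, $m_i=m$ and $\kappa=2$, on which every method using $N$ scenarios has

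$$\mathbb E[f(\hat x)]-f^*\ge c_m\min\Big\{1,\ k\max\Big(N^{-2/m},\ \frac{N^{-1/2}}{\ln(4k)}\Big)\Big\}$$

for some laws of $\xi_1,\dots,\xi_k$.

Theorems 4 and 5 show that the exponent two holds for all layers with outcomes in $\mathbb R^m$ if and only if $m\le4$.

### 3.3 Convergence Analysis

The main step controls how a layer amplifies errors in the cost-to-go. In expectation they can grow by a factor $\kappa$. In exponential moments, the same factor becomes an additive term $\ln(\kappa)/\lambda$.

**Lemma 2.** Let $\rho$ be cash additive and non-decreasing in the first coordinate. For $Z\in L^1$, a bounded scalar $W$ and $\lambda>0$,

$$\exp\big(\lambda[\rho(Z+We_1)-\rho(Z)]\big)\le\kappa\,\mathbb Ee^{\lambda W}.$$

*Proof.* Take $Y\in\partial\rho(Z+We_1)$. Then $\rho(Z+We_1)-\rho(Z)\le\mathbb E[Y_1W]$, and $Y_1$ is a probability density bounded by $\kappa$. Jensen's inequality gives $e^{\lambda\mathbb E[Y_1W]}\le\mathbb E[Y_1e^{\lambda W}]\le\kappa\mathbb Ee^{\lambda W}$. ∎

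**Proposition 3.** Consider a layer that satisfies all three items of Assumption 1. Let $h$ be continuous and convex, with $\max h-\min h\le R-1$. Let $\hat h$ be $(\lambda,\delta)$-accurate for $h$ and independent of the samples $\xi^1,\dots,\xi^n$ of the layer. Then $\hat{\mathcal T}\hat h$ is $(\lambda,\delta')$-accurate for $\mathcal Th$, where

$$\delta'=\delta+\varepsilon(\rho,\lambda)+\ln(2\kappa)/\lambda.$$

*Proof.* By cash additivity we may subtract a constant from both $h$ and $\hat h$. So assume $\min h=0$.

To prove (U), fix $x$ and $\pi$. Let

$$Z=g(x,\pi(\xi),\xi)+h(\pi(\xi))e_1,\qquad W_j=(\hat h-h)(\pi(\xi^j)).$$

Then $\hat{\mathcal T}\hat h(x)\le\rho[Z^j+W_je_1]$. Lemma 2, applied to step functions, gives

$$e^{\lambda\hat{\mathcal T}\hat h(x)}\le e^{\lambda\rho[Z^j]}\cdot\frac\kappa n\sum_je^{\lambda W_j}.$$

Given the samples of the layer, each $\pi(\xi^j)$ is a fixed point. Hence each $e^{\lambda W_j}$ has conditional mean at most $e^{\lambda\delta}$. Proposition 2 a) now gives $\mathbb Ee^{\lambda\hat{\mathcal T}\hat h(x)}\le e^{\lambda(\rho(Z)+\delta')}$. Taking the infimum over $\pi$ proves (U).

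To prove (L), fix a continuous concave $\ell\le\mathcal Th$. Take $Y$, $a$ and $\Gamma$ from Lemma 1 and Proposition 2, and write $Y^j=Y(\xi^j)$. We pass the certificate on to the next layer by setting

$$\ell_j(y):=\frac1{Y^j_1}\max_{x\in X}\big\{a(x,\xi^j)-\langle Y^j,g(x,y,\xi^j)\rangle\big\}$$

when $Y_1^j>0$, and $\ell_j:=0$ when $Y_1^j=0$. The expression in braces is continuous and jointly concave, so $\ell_j$ is continuous and concave. In both cases (2.3) gives $\ell_j\le h$ and

$$\langle Y^j,\ g(x,y,\xi^j)+[\ell_j(y)]^+e_1\rangle\ge a(x,\xi^j)\qquad\text{for all }x,y. \tag{3.3}$$

Now let $W_j:=\max_{X'}([\ell_j]^+-\hat h)$. This is the larger of $\max(\ell_j-\hat h)$ and $\max(0-\hat h)$. Given the samples of the layer, both $\ell_j$ and $0$ are fixed concave minorants of $h$. Hence $e^{\lambda W_j}$ has conditional mean at most $2e^{\lambda\delta}$.

Take any $x$ and $y_1,\dots,y_n$, which may depend on all the data. Set

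$$z_j=g(x,y_j,\xi^j)+[\ell_j(y_j)]^+e_1,\qquad\hat z_j=g(x,y_j,\xi^j)+\hat h(y_j)e_1.$$

Since $0\le[\ell_j]^+\le h\le R-1$, we have $\|z_j\|\le R$. By (3.3), (2.6), monotonicity and Lemma 2,

$$\ell(x)-\Gamma\le\rho[z_j]\le\rho[\hat z_j+W_je_1]\le\rho[\hat z_j]+\frac1\lambda\ln\Big(\frac\kappa n\sum_je^{\lambda W_j}\Big).$$

Neither $\Gamma$ nor $W_j$ depends on $x$ or on the $y_j$. Therefore

$$e^{\lambda\max_X(\ell-\hat{\mathcal T}\hat h)}\le e^{\lambda\Gamma}\cdot\frac\kappa n\sum_je^{\lambda W_j}.$$

Take expectations first over $\hat h$ and then over the samples of the layer. The result is at most $2\kappa\,e^{\lambda\delta}e^{\lambda\varepsilon(\rho,\lambda)}=e^{\lambda\delta'}$. ∎

**Proof of Theorem 4.** The proof of Theorem 2, with $h=0$, shows that $\hat f_k$ is $(\lambda,\varepsilon(\rho_k,\lambda))$-accurate for $f_k$. For $i<k$, the function $\hat f_{i+1}$ depends only on samples of later layers, so Proposition 3 applies.

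By induction, $\hat f_1$ is accurate for $f_1$ at the level

$$\sum_{i=1}^kb_n(\rho_i)+k\Big(\frac\kappa{\sqrt n}+\frac{2\lambda\kappa^2R^2}n+\frac{\ln(2\kappa)}\lambda\Big).$$

The same holds for $\hat f$ and $f$. For the stated $\lambda$, this level is at most the right side of (3.2), because $R\sqrt{\ln(2\kappa)}\ge1$. Theorem 1 completes the proof. ∎

## 4 Applications

### 4.1 Risk Averse Multistage Optimization

Let all $m_i=1$, and let every $\rho_i$ be non-decreasing and cash additive. The best recourse rule then minimizes pointwise, so (1.2) becomes

$$f_i(x)=\rho_i(V_i(x,\xi_i)),\qquad V_i(x,\xi):=\min_{y\in X_{i+1}}\{g_i(x,y,\xi)+f_{i+1}(y)\}.$$

Examples are $\mathrm{CVaR}_\alpha$, with $\kappa=1/\alpha$, and the mean-upper-semideviation of order one, with $\kappa=2$. Such functionals are 1-Lipschitz in the supremum norm. Hence every $f_i$ is 1-Lipschitz, and we may take $R=2$.

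Linking constraints can be included. Suppose a stage cost $c(x,y,\xi)$ is closed, convex and bounded on its domain, and that $V_i(\cdot,\xi)$ and $f_{i+1}$ are $L$-Lipschitz. Then $V_i$ does not change when $c$ is replaced by the finite Lipschitz function

$$\min_{x'\in X_i,\ y'\in X_{i+1}}\{c(x',y',\xi)+L\|x-x'\|+L\|y-y'\|\}.$$

We can also construct a whole policy $(x_1,\pi_1,\dots,\pi_k)$, with decisions $x_{i+1}=\pi_i(x_i,\xi_i)$. Its nested risk is $u(x_1)+J_1(x_1)$, where $J_{k+1}=0$ and

$$J_i(x)=\rho_i\big(g_i(x,\pi_i(x,\xi_i),\xi_i)+J_{i+1}(\pi_i(x,\xi_i))\big).$$

**Corollary 1.** Let $\delta=11k\kappa\sqrt{\ln(2\kappa)/n}$.

a) From $nT$ scenarios, Algorithm 1 finds a first-stage decision with expected gap at most $8T\delta$. Thus $\tilde{\mathcal O}(\kappa^2k^2/\epsilon^2)$ scenarios suffice.

b) If every $g_i$ is also 1-Lipschitz in $y$, then $knT$ scenarios give a policy with expected nested risk at most $f^*+12kT\delta$. Thus $\tilde{\mathcal O}(\kappa^2k^5/\epsilon^2)$ scenarios suffice.

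*Proof.* Part a) follows from Theorem 4 and Proposition 1 b).

For part b), split the data into $k$ independent blocks. Use one block to compute $x_1$. For $i<k$, let $\pi_i(x,\xi)$ be the output of Algorithm 1 for the objective $g_i(x,\cdot,\xi)+f_{i+1}$, run on a block of its own. Let $\pi_k(x,\xi)$ be a Borel minimizer of $g_k(x,\cdot,\xi)$.

Let $s_i(x,\xi)$ be the optimality gap of $\pi_i(x,\xi)$, and put $\mu=\lambda/4$. By (2.5), the mean of $e^{\mu s_i(x,\xi)}$ over the data is at most $e^{8\mu T\delta}$.

Write $D_i=J_i-f_i$, so that $D_k=0$. The argument of $\rho_i$ in $J_i(x)$ equals $V_i+s_i+D_{i+1}(\pi_i)$. Lemma 2 gives

$$e^{\mu D_i(x)}\le\kappa\,\mathbb E_{\xi_i}\exp\big(\mu s_i(x,\xi_i)+\mu D_{i+1}(\pi_i(x,\xi_i))\big).$$

The function $D_{i+1}$ is independent of the block used by $\pi_i$. By induction, $\mathbb Ee^{\mu D_i(x)}\le(\kappa e^{8\mu T\delta})^{k-i}$ for each fixed $x$. Since $x_1$ is independent of $D_1$, Jensen's inequality and part a) bound the expected excess risk by $8kT\delta+k\ln(\kappa)/\mu\le12kT\delta$. ∎

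### 4.2 Multivariate Risk and Composite Optimization

Two common functionals of a vector outcome are the maximal correlation with a reference law $\nu$ [8] and the dominance gap relative to a benchmark $Z_0$:

$$\sup_{Y\sim\nu}\mathbb E\langle Y,Z\rangle,\qquad\qquad\sup_\phi\{\mathbb E\phi(Z)-\mathbb E\phi(Z_0)\}.$$

Here $\nu$ has bounded support in $\mathbb R^m_+$, and $\phi$ ranges over non-decreasing convex 1-Lipschitz functions. Theorem 2 applies to both, and to their sums and maxima, with or without recourse. It gives $\tilde{\mathcal O}(\epsilon^{-\max\{2,m/2\}})$ samples for decisions of any dimension.

Nested expectations also fit (1.2). Let $h$ be convex, non-decreasing and $L$-Lipschitz. Let $F(x)=\mathbb EF(x,\xi)$ take values in the recourse set. By Jensen's inequality,

$$h(F(x))=\inf_\pi\Big\{\mathbb Eh(\pi(\xi))+L\big\|[\mathbb E(F(x,\xi)-\pi(\xi))]^+\big\|\Big\},$$

and the constant rule $\pi=F(x)$ attains the infimum. The recourse variable plays the role of the auxiliary variable in the tri-conjugate reformulation of [29].

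The right side is a layer with $g=(0,F(x,\xi)-y)$ and a functional that depends only on the mean. For bounded, convex and Lipschitz sample functions, Proposition 1 a) therefore recovers the exponent two at every depth and width. For this subclass, the methods of [29] need weaker noise assumptions and far less computation.

## 5 Conclusion

The sampling error of a convex nested problem is bounded, up to logarithms and a Monte Carlo term, by the sum of the primal-dual biases of its layers. This gives the minimax sample complexity $(k/\epsilon)^{\max\{2,m/2\}}$ for outcomes in $\mathbb R^m$, up to logarithmic factors and for decisions of any dimension. The conjugate is essential, since without it the optimal exponent rises from two to four.

Three points remain open. We do not know whether the logarithmic factors are needed, or whether the dependence on $k$ for whole policies in Corollary 1 b) can be improved. The first-order oracle complexity for nonlinear outcome maps is also not determined here.

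## Reference

1. P. Barros, V. Guigues, J. Liang and R. Monteiro, Dimension-free complexity guarantees for dual dynamic programming, arXiv:2606.10203, 2026.
2. D. Bartl and L. Tangpi, Non-asymptotic rates for the estimation of risk measures, arXiv:2003.10479, 2020.
3. E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Math. J.*, 1976.
4. D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, *AISTATS*, 2024.
5. C. Chávez and Y. Li, Sample complexity for Markov decision processes and stochastic optimal control with static risk measures, arXiv:2604.04795, 2026.
6. L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré, Faster Wasserstein distance estimation with the Sinkhorn divergence, *NeurIPS*, 2020.
7. D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang, From low probability to high confidence in stochastic convex optimization, *JMLR*, 2021.
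8. I. Ekeland, A. Galichon and M. Henry, Comonotonic measures of multivariate risks, *Math. Finance*, 2012.
9. K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA*, 1953.
10. V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, *NeurIPS*, 2016.
11. V. Feldman, T. Koren and K. Talwar, Private stochastic convex optimization: optimal rates in linear time, *STOC*, 2020.
12. N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Kantorovich duality for general transport costs and applications, *J. Funct. Anal.*, 2017.
13. V. Guigues, A. Juditsky and A. Nemirovski, Non-asymptotic confidence bounds for the optimal value of a stochastic program, *Optim. Methods Softw.*, 2017.
14. W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, 1948.
15. G. Lan and Z. Zhou, Dynamic stochastic approximation for multi-stage stochastic optimization, *Math. Program.*, 2021.
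16. V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713, 2026.
17. O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, 1999.
18. D. Levy, Y. Carmon, J. Duchi and A. Sidford, Large-scale methods for distributionally robust optimization, *NeurIPS*, 2020.
19. J. L. Massey, Minimal codewords and secret sharing, *Proc. 6th Joint Swedish–Russian Workshop on Information Theory*, 1993.
20. C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics*, 1989.
21. B. Şen, Y. Hu and D. Kuhn, Multistage conditional compositional optimization, arXiv:2604.14075, 2026.
22. S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, Stochastic convex optimization, *COLT*, 2009.
23. A. Shapiro, On complexity of multistage stochastic programs, *Oper. Res. Lett.*, 2006.
24. A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming*, 2nd ed., SIAM, 2014.
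25. C. Villani, *Topics in Optimal Transportation*, AMS, 2003.
26. M. J. Wainwright, *High-Dimensional Statistics*, Cambridge University Press, 2019.
27. M. Wang, E. X. Fang and H. Liu, Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions, *Math. Program.*, 2017.
28. S. Yang, M. Wang and E. X. Fang, Multilevel stochastic gradient methods for nested composition optimization, *SIAM J. Optim.*, 2019.
29. Z. Zhang and G. Lan, Optimal algorithms for convex nested stochastic composite optimization, arXiv:2011.10076, 2020.

## 6 Appendix

### 6.1 Technical Lemmas for Law Invariant Functionals

For $Y\in L^1$ and a compactly supported law $\nu$,

$$\sup_{Z\sim\nu}\mathbb E\langle Y,Z\rangle=\sup\Big\{\int\langle y,z\rangle\,d\gamma:\ \gamma\text{ couples the law of }Y\text{ with }\nu\Big\}. \tag{6.1}$$

If $Y$ takes finitely many values, every coupling can be realized on $\Omega$, since the level sets of $Y$ are atomless. Both sides are Lipschitz in $Y\in L^1$, which gives the general case. In particular, the left side depends only on the law of $Y$.

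Let $\mathcal C$ be the class of convex 1-Lipschitz functions on $\mathbb R^m$ that vanish at zero. The supremum in the next lemma is the barycentric transport cost of [12].

**Lemma 3.** Let $\psi$ be convex, law invariant and $\Lambda$-Lipschitz on $L^1$. For bounded $Z$ and $Z'$,

$$\psi(Z)-\psi(Z')\le\Lambda\sup_{\phi\in\mathcal C}\{\mathbb E\phi(Z)-\mathbb E\phi(Z')\}.$$

*Proof.* Take $Y\in\partial\psi(Z)$, so that $\|Y\|\le\Lambda$. Let $\nu$ be the law of $Z'$. Law invariance gives

$$\psi(Z)-\psi(Z')\le\mathbb E\langle Y,Z\rangle-\sup_{Z''\sim\nu}\mathbb E\langle Y,Z''\rangle.$$

By (6.1) and Kantorovich duality [25], the supremum equals $\mathbb E\vartheta(Y)+\mathbb E\phi(Z')$. Here $\vartheta$ is a continuous function on the support of $Y$, and $\phi(z)=\max_y\{\langle y,z\rangle-\vartheta(y)\}$, with $y$ in that support. The function $\phi$ is convex and $\Lambda$-Lipschitz, and $\langle Y,Z\rangle\le\vartheta(Y)+\phi(Z)$. Substitution proves the claim. ∎

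**Proof of Proposition 1.**

a) The primal bias is at most $\kappa\,\mathbb E\|\frac1n\sum_jZ^j-\mathbb EZ\|\le\kappa R/\sqrt n$. Adding a mean-zero vector to $Z$ does not change $\rho$, so every $Y\in\Pi$ is constant. Hence $\rho^\circ[Y^j]=\rho^\circ(Y)\le\rho^*(Y)$.

b) Apply Lemma 3 to $\rho$ on the ball of radius $R$, and to $\rho^\circ$ on the ball of radius $\kappa$. Scaling and $\rho^\circ\le\rho^*$ give

$$b_n(\rho)\le\kappa R\sup_{\|Z\|\le1}\ \mathbb E\sup_{\phi\in\mathcal C}\Big\{\frac1n\sum_j\phi(Z^j)-\mathbb E\phi(Z)\Big\}.$$

For $m=1$, the inner supremum is at most $\int_{-1}^1|F_n-F|$, where $F_n$ and $F$ are the empirical and true distribution functions. Its mean is at most $1/\sqrt n$.

For general $m$, Bronshtein's theorem [3] states that $\mathcal C$, restricted to $[-1,1]^m$, has a $t$-net in the supremum norm with log-cardinality $\mathcal O_m(t^{-m/2})$. Symmetrization and Dudley's entropy bound [26] then bound the mean by

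$$\mathcal O_m\Big(s+n^{-1/2}\int_s^1t^{-m/4}\,dt\Big)\qquad\text{for every }s\in(0,1].$$

Take $s=n^{-1/2}$ if $m\le4$, and $s=n^{-2/m}$ if $m\ge5$.

c) The primal bias is at most $\beta_n$, so we bound the dual bias. Let $\mathcal K$ consist of all $(v_1,\dots,v_q,c)$ with $\|v_l\|\le\kappa$ and $c\le2\kappa R-\rho(0)$ such that

$$\frac1q\sum_l\langle v_l,z_l\rangle-c\le\rho[z_l]_{l\le q}\qquad\text{for all }z_1,\dots,z_q.$$

This set is compact, convex and invariant under permutations of the $v_l$. When all $\|z_l\|\le R$, some element of $\mathcal K$ gives equality.

Fix $Y\in\Pi$. The definition of $\beta_q$ and (F2) give

$$\rho^\circ(Y)+\beta_q\ge\sup_{\|Z\|\le R}\ \min_{(v,c)}\Big\{\mathbb E\langle Y,Z\rangle-\frac1q\sum_l\mathbb E\langle v_l,Z(\omega_l)\rangle+\mathbb Ec\Big\}.$$

Here $(v,c)$ ranges over measurable maps of $(\omega_1,\dots,\omega_q)\in\Omega^q$ into $\mathcal K$. These maps form a weakly compact convex subset of $L^2$, so (F1) exchanges the supremum and the minimum.

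By averaging over permutations, we may assume that permuting the arguments permutes the $v_l$ and leaves $c$ unchanged. With $\bar v(\omega):=\mathbb E[v_1\,|\,\omega_1=\omega]$, we obtain

$$R\,\mathbb E\|Y-\bar v\|+\mathbb Ec\le\rho^\circ(Y)+\beta_q. \tag{6.2}$$

Draw $\omega^1,\dots,\omega^n$ independently, and let $Y^j=Y(\omega^j)$. Let $I=(I_1,\dots,I_q)$ be drawn from $\{1,\dots,n\}$ without replacement. It can be coupled with a draw with replacement so that they differ in at most $q^2/(2n)$ positions on average. Hence, for all $z_1,\dots,z_n$ of norm at most $R$,

$$\rho[z_j]_{j\le n}+\beta_q+\frac{\kappa Rq}n\ \ge\ \mathbb E_I\,\rho[z_{I_l}]_{l\le q}\ \ge\ \frac1n\sum_j\langle\hat v_j,z_j\rangle-\hat c,$$

where $\hat v_j=\mathbb E_I[v_1(\omega^{I_1},\dots,\omega^{I_q})\,|\,I_1=j]$ and $\hat c=\mathbb E_I\,c(\omega^{I_1},\dots,\omega^{I_q})$.

By Lemma 3, averaging $Z$ over each of the $n$ subintervals does not increase $\rho(Z)$. So step functions suffice in the supremum that defines $\rho^\circ[Y^j]$, and

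$$\rho^\circ[Y^j]\le\frac Rn\sum_j\|Y^j-\hat v_j\|+\hat c+\beta_q+\frac{\kappa Rq}n.$$

Given $\omega^j$, the vector $\hat v_j$ is a U-statistic of order $q-1$ in $n-1$ samples, with mean $\bar v(\omega^j)$. The variance of a U-statistic is at most that of its kernel times the ratio of order to sample size [14]. Thus $\mathbb E\|\hat v_j-\bar v(\omega^j)\|^2\le\kappa^2q/n$. Taking expectations and using (6.2) gives

$$\mathbb E\rho^\circ[Y^j]\le\rho^\circ(Y)+2\beta_q+2\kappa R\sqrt{q/n}.$$

Since $\rho^\circ\le\rho^*$, the claim follows. ∎

### 6.2 Lower Complexity Bounds

**Proof of Theorem 3.** Let $B=\lceil16\sqrt N\rceil$ and $m=8B^2$. Set

$$\rho(Z):=\mathbb E\Big\|\Big[\frac1B\sum_{l=1}^BZ^l\Big]^+\Big\|,\qquad g(x,\xi):=\frac\xi2-x,\qquad X:=\{x\in\mathbb R^m_+:\|x\|\le\tfrac12\},$$

where $\xi$ is a standard unit vector. The functional $\rho$ is convex, law invariant, non-decreasing and 1-Lipschitz.

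a) The value $\rho[Z^j]_{j\le n}$ is the mean of $\|[\frac1B\sum_lZ^{I_l}]^+\|$ over independent uniform indices $I_1,\dots,I_B$. Let $n_j$ be the number of times that $j$ is drawn. Put $\tilde Z^l=Z^{I_l}$ at the first occurrence of an index, and let $\tilde Z^l$ be a fresh copy of $Z$ otherwise. Then $\tilde Z^1,\dots,\tilde Z^B$ are independent copies of $Z$.

Given the indices, $\sum_l(Z^{I_l}-\tilde Z^l)$ has mean zero. Its second moment is at most

$$R^2\sum_j\big(([n_j-1]^+)^2+[n_j-1]^+\big)=R^2\sum_jn_j(n_j-1).$$

The last sum has mean $B(B-1)/n$. The bias is therefore at most $R/\sqrt n$ in absolute value. By (F3), the standard deviation is also at most $R/\sqrt n$, which proves part a).

b) Split the coordinates into $B^2$ blocks of size eight. Form a set $S$ by choosing one coordinate uniformly from each block. Let $\xi=e_j$, with $j$ uniform on $S$.

Let $c$ be the vector of counts in $B$ draws, so that $f(x)=\mathbb E\|[c/(2B)-x]^+\|$. The point $\mathbf 1_S/(2B)$ lies in $X$, and hence

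$$f^*\le\frac1{2B}\Big(\mathbb E\sum_jc_j(c_j-1)\Big)^{1/2}\le\frac1{2B}.$$

Let $A$ be the support of $c$. Then $|A|\le B$, and each $j\in S$ belongs to $A$ with probability at most $1/B$. For every $x\in X$,

$$f(x)\ge\frac1{\sqrt B}\,\mathbb E\Big\langle\mathbf 1_A,\frac c{2B}-x\Big\rangle\ge\frac1{\sqrt B}\Big(\frac12-\frac{\langle\mathbf 1_S,x\rangle}B\Big).$$

The $N$ samples reveal the choice in at most $N$ blocks, and the other choices remain uniform. The conditional mean of $\mathbf 1_S$ thus has squared norm at most $N+B^2/8\le B^2/4$. It follows that $\mathbb E\langle\mathbf 1_S,\hat x\rangle\le B/4$.

Averaged over $S$, the gap is at least

$$\frac1{4\sqrt B}-\frac1{2B}\ge\frac1{8\sqrt B}\ge\frac{N^{-1/4}}{33},$$

because $16\le B\le17\sqrt N$. ∎

**Proof of Theorem 5.** We first encode an arbitrary Lipschitz function of the distribution in a convex layer. We then choose functions that are hard to estimate.

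*Step 1: a family of laws.* Split the cube $[-m^{-1/2},m^{-1/2}]^m$ into $K=q^m$ equal cells of side $4\gamma$, where $\gamma=1/(2q\sqrt m)$. For $p\in[0,1]^K$, define the law $\mu_p$ as follows. Choose a cell $l$ uniformly, and draw a bit that equals one with probability $p_l$. Output the center of the cell plus $\gamma te_1$, where

- for bit zero, $t=-\frac32$ or $t=\frac12$, with probabilities $\frac14$ and $\frac34$;
- for bit one, $t=\frac32$ or $t=-\frac12$, with probabilities $\frac14$ and $\frac34$.

For either bit, $t$ has mean zero and second moment $\frac34$. So all the laws $\mu_p$ have mean zero and a common second moment $M\in[\frac34\gamma^2,1]$. Distinct support points are at least $\gamma$ apart. The total variation distance between $\mu_p$ and $\mu_{p'}$ is $D(p,p'):=\|p-p'\|_1/K$.

*Step 2: the functional.* Let $\chi:[0,1]^K\to[0,1]$ be 1-Lipschitz with respect to $D$. Put $\theta=\gamma^2/(2M)\le\frac23$ and $y^0=(1,m^{-1/2},\dots,m^{-1/2})$. Define

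$$\rho(Z):=\sup_{p'}\ \sup_{\zeta\sim\mu_{p'}}\mathbb E\Big\langle y^0+\tfrac14\big(1+\theta\chi(p')\big)\zeta,\ Z\Big\rangle.$$

Each multiplier in this formula is non-negative and has norm at most two, and its first coordinate has mean one. Hence $\rho$ is convex, non-decreasing, 2-Lipschitz, cash additive and positively homogeneous. It is law invariant by (6.1).

If $Z\sim\mu_p$ and $\zeta\sim\mu_{p'}$, then

$$\mathbb E\langle\zeta,Z\rangle=M-\tfrac12\mathbb E\|\zeta-Z\|^2\le M\big(1-\theta D(p,p')\big).$$

Moreover,

$$\big(1+\theta\chi(p')\big)\big(1-\theta D(p,p')\big)\le1+\theta\chi(p')-\theta D(p,p')\le1+\theta\chi(p).$$

Equality holds throughout for $p'=p$ and $\zeta=Z$. Therefore

$$\rho(Z)=\frac M4+\frac{\gamma^2}8\chi(p)\qquad\text{for }Z\sim\mu_p. \tag{6.3}$$

*Step 3: the nested problem.* Suppose we have finite sets $P_+,P_-\subset[0,1]^K$ at $D$-distance at least $\Delta_0\in(0,1]$, with a prior on each. Under the hypothesis $\pm$, every layer draws its own parameter $p$ independently from the prior on $P_\pm$, and uses $\xi_i\sim\mu_p$. Suppose also that the two resulting laws of the $N$ scenarios are within $\frac12$ in total variation.

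Set

$$\Delta=\min\Big\{\Delta_0,\frac1{k\gamma^2}\Big\},\qquad\chi(p)=\min\{D(p,P_-),\Delta\},\qquad\sigma=\frac{\gamma^2\Delta}{32}.$$

Take $u=0$. In every layer use $\rho$ and

$$g(x,y,\xi)=\tfrac12x\xi+\Big(\tfrac14|x-y|-\big(\tfrac M8+\sigma\big)x\Big)e_1,\qquad x,y\in[0,1].$$

These data satisfy all our assumptions.

We claim that $f_i(x)=\pm(k-i+1)\sigma x$. Assume this for $i+1$. The slope of $f_{i+1}$ is then at most $k\sigma\le\frac1{32}$ in absolute value, so $y=x$ minimizes $\frac14|x-y|+f_{i+1}(y)$. Monotonicity, cash additivity, homogeneity and (6.3) give $f_i(x)=\pm\sigma x+f_{i+1}(x)$, as claimed.

The gap of $\hat x$ is therefore $k\sigma\hat x$ under the hypothesis $+$, and $k\sigma(1-\hat x)$ under the hypothesis $-$. The two expected gaps sum to at least $k\sigma/2$. Hence some choice of laws gives

$$\mathbb E[f(\hat x)]-f^*\ge\frac{k\sigma}4=\frac1{128}\min\{1,\ k\gamma^2\Delta_0\}. \tag{6.4}$$

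It remains to construct the priors.

*Step 4: the rate $N^{-2/m}$.* Take $q=\lceil(50N)^{1/m}\rceil$, so that $K\ge50N$. Let $C$ be a uniformly random subspace of $\mathbb F_2^{K+1}$ of dimension $\lfloor(K+1)/2\rfloor$. A fixed nonzero vector lies in $C$ with probability at most $2^{-K/2}$, and likewise for $C^\perp$.

At most $2^{0.47(K+1)}$ vectors have weight at most $(K+1)/10$. Since $2^{1.47-0.03K}<1$, we can fix $C$ so that all nonzero words of $C$ and $C^\perp$ have weight greater than $(K+1)/10$.

Let $P_+$ and $P_-$ consist of the first $K$ coordinates of the codewords that end in one and in zero, respectively. Give them uniform priors. The two sets are at distance at least $\Delta_0=1/20$.

Because $C^\perp$ has no nonzero word of weight at most $N+1$, any $N+1$ coordinates of a uniform codeword are independent and uniform. Thus any $N$ coordinates of $p$ are uniform under both priors. Given the sampled cells, the data of a layer involve at most $N$ coordinates of $p$. The data therefore have the same law under both hypotheses.

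Since $\gamma^2\ge c_m'N^{-2/m}$ for some $c_m'>0$, (6.4) gives the first rate.

*Step 5: the rate $N^{-1/2}$.* Take $q=K=1$, $L=\lceil\log_2(4k)\rceil$ and $w=1/(2L\sqrt N)$. Let $s_1,\dots,s_L$ be uniform signs, conditioned on their product being $\pm1$. Set $p=(1+z)/2$, where $z=w\sum_ls_l$.

The supports of the two priors are at distance at least $\Delta_0=w$. Any $L-1$ of the signs are independent, so the moments of $z$ of order less than $L$ agree under the two priors.

The samples of one layer depend on $p$ only through their $N$ bits, which we write as signs $\tau_j$. Relative to the uniform law, these have density

$$\sum_{A\subset\{1,\dots,N\}}\mathbb E_\pm\big[z^{|A|}\big]\prod_{j\in A}\tau_j.$$

Since $|z|\le1/(2\sqrt N)$, the squared $L^2$ distance between the two densities is at most

$$4\sum_{r\ge L}\binom Nr(4N)^{-r}\le\frac{16}3\,4^{-L}.$$

The total variation distance is thus at most $2^{1-L}$ for one layer, and at most $k2^{1-L}\le\frac12$ for all layers together. Here $\gamma^2=1/(4m)$, so (6.4) gives the second rate. Choosing the better of the two constructions proves the theorem. ∎
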